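# Tight Iteration Bounds for the Primal-Dual Approach to Shortest Paths with Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the shortest path problem with recourse and reset, a traveler sees freshly drawn lengths on the arcs leaving the current node and seeks the least expected distance to a sink. For nonnegative lengths, Provan proposed a Dijkstra-like primal-dual algorithm, claimed to finish in $r$ iterations on an input listing $r$ arclengths. We show that the algorithm is incorrect, and we determine the true cost of the approach. For independent arcs and a fixed number $n\ge5$ of nodes, the corrected algorithm takes $\Theta(r^{2n-2})$ nondegenerate iterations in the worst case, and $\Theta(r^{n-1})$ on acyclic networks. We also consider all ascent methods that start at zero and keep an admissible arc for every realization that has acquired one. When zero lengths are allowed, the best such method only replaces $n$ by $n-1$ in these bounds, even if it knows the optimum. We give corresponding tight bounds for node-independent arclengths. As $n$ grows, every such method needs exponentially many iterations on some acyclic networks with arclengths 0, 1 and 2.

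**Keywords:** stochastic network; shortest path; recourse; primal-dual method; lower bound

## 1 Introduction

An instance of the *shortest path with recourse (SPR) problem* is a directed network $G=(N,A)$ on $n$ nodes, with a sink $t$ and a finitely valued random length $L_{ij}$ on each arc. A traveler at node $i$ sees the lengths of the arcs leaving $i$ and picks one of them. The aim is to minimize the expected total length traveled to $t$. We treat the *reset* version, in which lengths are drawn afresh at every step. There are two input models.

**Arc-independent arclengths:** The input lists the possible lengths of each arc, with their probabilities. Different arcs are independent.

**Node-independent arclengths:** The input lists, for each node, the possible vectors of lengths on its outgoing arcs, with their probabilities.

The *size* $r$ of a network is the number of lengths listed, counting every entry of every vector. Throughout, lengths are nonnegative, every directed cycle has positive length under the smallest realizations of its arcs, and every node has a path to $t$. There are no parallel arcs and no arcs leaving $t$. Our upper bounds allow loops, and our examples have none.

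Provan [11] formulates SPR as a linear program and solves it by a primal-dual ascent. The ascent starts at zero. It raises, at a common rate, the variables of those realizations that have no admissible (that is, tight) arc. On a deterministic network this is Dijkstra's algorithm. Theorem 1 of [11] asserts that the resulting procedure, RECOURSE, is correct and takes $O(rn^2)$ steps, using at most $r$ iterations.

This theorem is false. The ratio test of RECOURSE omits some constraints, and its output can be wrong by an arbitrarily large factor on three nodes. It is natural to restore the missing constraints, and perhaps to choose the rates more cleverly. We determine how much these repairs can achieve.

Let $I(G)$ be the number of iterations of the corrected algorithm. Let $I^*(G)$ be the least number of iterations of *any* ascent that starts at zero and keeps some admissible arc for every realization that has acquired one. Section 2 gives precise definitions. Our main result is the set of eight tight bounds in Table 1.

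| | $I$, acyclic | $I^*$, acyclic | $I$, with cycles | $I^*$, with cycles |
|---|---|---|---|---|
| arc ind. | $\Theta(r^{n-1})$ | $\Theta(r^{n-2})$ | $\Theta(r^{2n-2})$ | $\Theta(r^{2n-4})$ |
| node ind. | $\Theta(r^{\lfloor n/2\rfloor})$ | $\Theta(r^{\lfloor (n-1)/2\rfloor})$ | $\Theta(r^{n-1})$ | $\Theta(r^{n-2})$ |

Table 1: Worst-case iteration counts for fixed $n\ge5$ and size at most $r$

Thus cycles roughly double the exponent, and so does arc independence. A perfect choice of directions is worth exactly one node. Three remarks fix the scope of these results.

- We count only iterations of positive step length, and we charge nothing for finding a direction.
- The lower bounds on $I$ hold even with strictly positive lengths. Those on $I^*$ need zero lengths, since otherwise the straight segment to the optimum is an ascent.
- The bounds concern the method. SPR with reset remains polynomially solvable by the ellipsoid method [7], since the procedure BELLMAN of [11] yields a separation routine for the constraints $v_i\le E[\min_j\{L_{ij}+v_j\}]$.

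Recourse models were studied by Polychronopoulos and Tsitsiklis [10], and Cheung [4] gave iterative methods for the reset model. The closest lower bounds come from parametric optimization. Zadeh [14] showed that the primal-dual method for minimum cost flow can take exponentially many steps, using exponentially large data. Murty [9] did the same for parametric linear programming. Black [2] constructed linear programs on which every shadow path from a given vertex is exponentially long, and our Lemma 3 has a similar purpose.

The corrected algorithm traces the value of a decision process with a retirement option. This curve was introduced by Whittle [13] and is used by Chawla et al. [3]. Etessami et al. [6] showed that trade-off curves of Markov decision processes can have $n^{\Omega(\log n)}$ vertices. The recent preprint [8] proves an exponential bound on the straight line complexity of such processes, a measure of how many pieces are needed to approximate a parametric curve.

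We therefore do not claim exponentially many breakpoints as a new phenomenon. Nor is the composition of sawtooth maps new; see Amenta and Ziegler [1] and Telgarsky [12]. Our contribution is the exact exponents for the recourse models, both for Provan's rule and for the best rule. The main construction uses cycles to gain a factor of order $r^2$ from every node, which acyclic networks provably cannot do.

Section 2 gives the counterexample and the corrected algorithm. Sections 3 and 4 prove the upper and lower bounds of Table 1. Section 5 shows that the worst case is $(r/n)^{\Theta(n)}$ for all $n\ge5$ and $r\ge8n$, and that it remains exponential with lengths 0, 1 and 2. Section 6 shows that sensitivity analysis for a single arclength is NP-complete.

## 2 The linear program and its ascents

A *state* is a pair $(i,R)$, where $i\ne t$ and $R$ is a realization of the arcs leaving $i$, with probability $p_R>0$ and lengths $l_{ij}^R$. The constraints of Provan's linear program are

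$$v_t=0,\qquad v_i=\sum_R p_Ru_i^R\quad(i\neq t),\qquad u_i^R\le l_{ij}^R+v_j\quad((i,j)\in A).\tag{1}$$

(In [11], $R$ ranges over realizations of the whole network. This duplicates states and affects none of our arguments.)

We call $l_{ij}^R+v_j$ an *offer* of the state $(i,R)$. The state is *settled* if $u_i^R$ equals its smallest offer, so that it has an admissible arc. The optimal expected distances $v^*$ satisfy Bellman's equations $v_i^*=E[\min_j\{L_{ij}+v_j^*\}]$. Hence they extend to a solution $(u^*,v^*)$ of (1) with all states settled. Lemma 1 below shows that there is no other such solution.

An *ascent* is a polygonal path of solutions of (1), from zero to $(u^*,v^*)$, along which a settled state stays settled. Its *iterations* are its segments. The admissible arc of a state may change, and no monotonicity is required. We write $I^*(G)$ for the least number of iterations of an ascent.

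RECOURSE raises all unsettled $u_i^R$ together, so they share a value $\lambda$. Its step length, Equation (10) of [11], is computed from unsettled states only. This is not enough, because another offer of a settled state may grow more slowly than the admissible one and become the smaller of the two.

To see this, take nodes $s,a,t$. Let $L_{st}=5$ and $L_{sa}=1$, and let $L_{at}$ be $1$ or $M>7$ with equal probability. Table 2 shows the run.

| iteration | step | $\lambda$ | $v_s$ | $v_a$ | newly admissible |
|---|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 1 | $(a,t)$ with length 1 |
| 2 | 2 | 3 | 3 | 2 | $(s,a)$ |
| 3 | $M-3$ | $M$ | $(M+3)/2$ | $(M+1)/2$ | $(a,t)$ with length $M$ |

Table 2: RECOURSE on a three-node network

The procedure returns $v_s=(M+3)/2$, whereas $v_s^*=5$. It loses feasibility when $\lambda$ passes 7. The error also affects routes. Add a node with an arc of length 1 to $s$ and an arc of length $M/2$ to $t$. The returned values send the traveler along the second arc, although cost 6 is attainable.

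To correct the procedure we use parametric equations. A *system* gives each state a nonempty set of *terms*. Each term is either an offer of that state or a nonnegative multiple of a parameter $\lambda$. The equations of the system are $v_t=0$ and

$$v_i=\Phi_i(v,\lambda):=\sum_Rp_R\min\{\text{terms of }(i,R)\},\qquad i\ne t.\tag{2}$$

**Lemma 1** *Fix a system, a value $\lambda$, and a set $S\subseteq N\setminus\{t\}$. Suppose that $v_i\le\Phi_i(v,\lambda)$ and $w_i\ge\Phi_i(w,\lambda)$ for $i\in S$, and that $v_i\le w_i$ for $i\notin S$. Then $v\le w$.*

**Proof** Suppose that $\delta=\max_i(v_i-w_i)>0$, and let $U\subseteq S$ be the set of nodes attaining it. Replacing $w$ by $v$ raises every term, and so every minimum in (2), by at most $\delta$.

For $i\in U$ we have $\Phi_i(v,\lambda)-\Phi_i(w,\lambda)\ge\delta$, so every minimum at $i$ rises by exactly $\delta$. A term that is smallest at $w$ must then rise by $\delta$, and so it is an offer through a node of $U$. Since $w_i$ is at least the average of these smallest terms, $w_i\ge l_{ij}^R+w_j$ for some $R$ and some $j\in U$. Following such arcs produces a cycle of length at most zero, a contradiction. □

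We need two systems in particular.

**The uniform system** ($\lambda\ge0$): The terms of each state are its offers and $\lambda$.

**The proportional system** ($0\le\lambda\le1$): If $R$ contains a zero length, the terms of $(i,R)$ are its offers. Otherwise its only term is $\lambda u_i^{*R}$.

Put $\Lambda=\max u_i^{*R}$. A *comparison* is the difference of two terms of one state, regarded as an affine function of $(\lambda,v)$ and counted once up to sign. The *pattern* of a point $(\lambda,v)$ is the vector of signs, in $\{-,0,+\}$, of all comparisons.

**Lemma 2** *Each of the two systems has a unique solution $v(\lambda)$, whose coordinates are continuous and concave. Let $u_i^R(\lambda)$ be the smallest term of $(i,R)$. Then $(u(\lambda),v(\lambda))$ traces an ascent as $\lambda$ runs over $[0,\Lambda]$ or $[0,1]$, respectively. It has at most as many iterations as there are patterns among the points $(\lambda,v(\lambda))$. The uniform system gives the only ascent in which all unsettled variables rise at a common rate.*

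**Proof** The map $\Phi$ is monotone, $\Phi(0,\lambda)\ge0$, and $\Phi(v^*,\lambda)\le v^*$. Iteration from zero therefore converges to a solution in $[0,v^*]$, which is unique by Lemma 1. Uniqueness and compactness give continuity. As $\Phi$ is jointly concave, a convex combination of solutions satisfies $v\le\Phi(v,\lambda)$, and Lemma 1 gives concavity. In both systems the solution is $0$ at the start of the stated interval and $v^*$ at its end.

Suppose that two points of the curve $(\lambda,v(\lambda))$ have the same pattern. The segment joining them has that pattern, so every minimum in (2) is affine on it. The equations thus hold along the segment, and by uniqueness it is part of the curve. Hence the path is polygonal, with at most one segment per pattern.

In the uniform system, (1) clearly holds. The smallest offer $f(\lambda)$ of a state is concave with $f(0)\ge0$, and the state is settled when $f(\lambda)\le\lambda$. If this holds at some $\lambda>0$, concavity preserves it afterwards. If it holds at $0$, the state has an arc $(i,j)$ of length zero, and $f(\lambda)\le v_j(\lambda)\le\lambda$ always.

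In the proportional system, states with a zero length are always settled. Concavity gives $v(\lambda)\ge\lambda v^*$. For any other state and $\lambda<1$, every offer therefore satisfies

$$l_{ij}^R+v_j(\lambda)>\lambda(l_{ij}^R+v_j^*)\ge\lambda u_i^{*R}.$$

Such a state satisfies (1) and stays unsettled until $\lambda=1$.

Finally, take an ascent whose unsettled variables share a rising value $\lambda$. On one segment it solves the system in which the settled states have their offers as terms and the other states have the term $\lambda$. Suppose that $\lambda$ rises by $\delta$. Apply Lemma 1, with $w$ equal to the earlier $v$ plus $\delta$ at every node except $t$. It shows that no $v_i$, and hence no $u_i^R$, rises by more than $\delta$. Thus $u_i^R\le\lambda$ throughout, and the ascent solves the uniform system. □

The *corrected algorithm* is the ascent given by the uniform system, and $I(G)$ is its number of iterations. In either system each $u_i^R(\lambda)$ is concave, and $v_i$ is a positive combination of these functions. So $u$ is affine wherever $v$ is, and the iterations are the maximal affine pieces of $v$.

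With one extra node we can force every ascent to follow the corrected algorithm. Let $G^+$ be $G$ with a new node $x$, an arc $(x,t)$ of length $\Lambda$, and an arc $(i,x)$ of length zero from each old node $i\ne t$. This preserves the input model and acyclicity, and gives size at most $2r+1$.

**Lemma 3** $I^*(G^+)\ge I(G)$.

**Proof** Every state at an old node is settled at zero, and so remains settled. At every point of an ascent, the old node values therefore solve the uniform system of $G$ with $\lambda=v_x$. Since $v_x$ moves continuously from $0$ to $\Lambda$, the ascent covers the whole curve $(\lambda,v(\lambda))$, $0\le\lambda\le\Lambda$. Each maximal affine piece of this curve needs its own segment. □

## 3 Upper bounds for a fixed number of nodes

We use two elementary facts. First, the sign of a concave or convex function on an interval changes at no more than two points. Second, $g$ affine functions on a $d$-dimensional affine space have at most

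$$\sum_{j=0}^d2^j\binom gj\le\left(\frac{2eg}{d}\right)^d\qquad(g\ge d\ge1)\tag{3}$$

sign vectors. Indeed, adding one function at a time gives the recurrence $f(g,d)\le f(g-1,d)+2f(g-1,d-1)$ for the largest possible number.

Let $r_i$ be the number of lengths listed at node $i$, and let $K_i$ be the number of distinct comparisons there. In both systems of Lemma 2, $K_i\le r_i^2$. In the node-independent model only entries of the same vector are compared with each other, so also $K_i\le nr_i$. Put $\kappa=r^2$ in the arc-independent model and $\kappa=r$ in the node-independent model. For fixed $n$ there are $O(\kappa)$ comparisons in all.

**Theorem 1** *For fixed $n\ge5$, the upper bounds of Table 1 hold.*

**Proof** Consider first the uniform system on a general network. Call a comparison *outer* if it involves $\lambda$ or an arc to $t$. Along the curve, an outer comparison is a concave or convex function of $\lambda$. The outer comparisons therefore show only $O(\kappa)$ sign vectors.

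The other comparisons depend only on differences among the $n-1$ values $v_i$, $i\ne t$. These differences span a space of dimension $n-2$, so (3) allows $O(\kappa^{n-2})$ sign vectors. Lemma 2 gives $I=O(\kappa^{n-1})$.

For $I^*$ we use the proportional system. The arcs that can have length zero form an acyclic graph. Hence some node $x\ne t$ has no such arc, except possibly one to $t$. The smallest term of each state at $x$ is $0$ or $\lambda u_x^{*R}$, so $v_x$ is linear in $\lambda$. Comparisons involving $v_x$ can now be treated as outer. The dimension drops to $n-3$, and $I^*=O(\kappa^{n-2})$.

Now let $G$ be acyclic. Number the nodes $t=0,1,\dots,n-1$ so that every arc leads to a smaller number. In either system, let $b_i$ be the number of maximal intervals on which $v_0,\dots,v_i$ are all affine, with $b_{-1}=b_0=1$.

Up to sign and an additive constant, a comparison at node $i$ is $v_j-\lambda$ with $j<i$, or $v_j-v_k$ with $k<j<i$. It is concave on each interval counted by $b_{i-2}$, and so contributes at most two points of sign change there. Cut the $b_{i-1}$ intervals at all these points. On each resulting interval, every minimum at $i$ is affine. Thus

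$$b_i\le b_{i-1}+2K_i\,b_{i-2}.\tag{4}$$

In the uniform system $K_1\le r$, because node 1 has just one arc. So $b_0=1$ and $b_1=O(r)$. Then (4) gives $b_i=O(r^i)$ when $\kappa=r^2$, and $b_i=O(r^{\lceil i/2\rceil})$ when $\kappa=r$. Taking $i=n-1$ gives the bounds on $I$.

In the proportional system $K_1=0$. Also $K_2\le r$, because node 2 has at most two arcs and every compared pair includes a zero length. So $b_1=1$ and $b_2=O(r)$. The same induction, shifted by one node, gives the bounds on $I^*$. □

## 4 Networks attaining the bounds

All networks in this section are built from one gadget. Take an integer $q\ge1$, a number $p\in\{1,q\}$, and a *width* $W>0$. Put $Q=pq$ and $h=W/(2Q)$. Let $\alpha$ and $\beta$ be uniform on $\{0,\dots,p-1\}$ and $\{0,\dots,q-1\}$, and let $\varepsilon$ be a fair random sign, all three independent. Define

$$X=2qh\alpha,\qquad Y=2qh(p-1)+(2\beta+1)h,\qquad Y'=Y+\varepsilon h.$$

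Each variable lies in $[0,W]$ and has at most $q+1$ values, and $E[Y']=E[Y]$. The difference $Y-X$ is uniform on the $Q$ odd multiples of $h$ in $(0,W)$. Averaging the identity

$$\min(z,y)-\tfrac12\min(z,y-h)-\tfrac12\min(z,y+h)=\tfrac12\max(0,\,h-|z-y|)$$

over $y=Y-X$ gives

$$E[\min(X+a,\,Y+b)]-E[\min(X+a,\,Y'+b)]=T(a-b).\tag{5}$$

Here $T(z)=\operatorname{dist}(z,2h\mathbb Z)/(2Q)$ on $[0,W]$, and $T(z)=0$ elsewhere. So $T$ is a sawtooth with $Q$ teeth of height $W/(4Q^2)$.

Say that a continuous function *sweeps* $[0,W]$ $m$ times if there are $m$ intervals with disjoint interiors, on each of which it equals $0$ at one end and $W$ at the other.

**Lemma 4** *Let $z$ be a continuous function on an interval $J$ that sweeps $[0,W]$ $m$ times.*

*(a) If $\omega>0$ and $z'$ is continuous with $\frac\omega2T(z)\le z'\le\omega T(z)$, then $z'$ sweeps $[0,\omega W/(8Q^2)]$ $2Qm$ times.*

*(b) Let $J$ be an interval of values of $\lambda$ in the uniform system of $G$. Suppose that for each possible pair $(X,Y)$, some state has two offers that differ by $z+X-Y$ and lie strictly below its other terms throughout $J$. Then $I(G)\ge Qm$.*

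**Proof** In each sweep choose points, in order, at which $z=0,h,2h,\dots,2Qh$. At these points $z'$ is alternately zero and at least $\omega W/(8Q^2)$. This proves (a).

For (b), consider the points where $z=2jh$ and $z=(2j+2)h$, for $0\le j<Q$. A state with $Y-X=(2j+1)h$ has one unique smallest term at the first point and a different one at the second. If $v$ were affine between the points, all terms would be affine but this minimum would not be. That is impossible, since $u$ is affine wherever $v$ is. So $v$ has a breakpoint inside each of $Qm$ intervals with disjoint interiors. All its breakpoints lie in $(0,\Lambda]$, which proves (b). □

Below, a subscript $k$ refers to the $k$th copy of the gadget.

**Lemma 5** *Let $n\ge4$, $q\ge1$ and $m=\lfloor n/2\rfloor$. There is an acyclic arc-independent network with $n$ nodes, size at most $(2q+2)n$, and $I\ge q^{n-1}$. There is also an acyclic network with $n$ nodes that belongs to both models, has size at most $(2q+2)n$ in each, and has $I\ge(2q)^m/2$.*

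**Proof** First let $n=2m+1$. The nodes are $a_0,\dots,a_m$ and $b_0=t,b_1,\dots,b_{m-1}$. Take $W_1=1$ and $W_{k+1}=W_k/(8Q_k^2)$.

- Node $a_0$ has one arc, to $t$, of length $0$ or $8$ with equal probability.
- For $k\ge1$, node $a_k$ has arcs to $a_{k-1}$ and $b_{k-1}$, with lengths distributed as $X_k$ and $Y_k$.
- For $k\ge1$, node $b_k$ has arcs to the same two nodes, with lengths distributed as $X_k$ and $Y_k'$.

All arcs are independent. Finally, add 3 to the lengths of $(a_1,t)$ and $(b_1,t)$.

Let $6\le\lambda\le8$. Then $v_{a_0}=\lambda/2$, and $z_1=\lambda/2-3$ sweeps $[0,1]$ once. By induction every offer at $a_k$ or $b_k$, $k\geq1$, is at most $4+W_1+\dots+W_k<6$, and so lies below $\lambda$. By (5),

$$z_{k+1}:=v_{a_k}-v_{b_k}=T_k(z_k).$$

Repeated use of Lemma 4(a), followed by Lemma 4(b) at $a_m$, gives $I\ge2^{m-1}Q_1\cdots Q_m$.

For $n=2m$, delete $a_0$ and take $p=1$ in the first gadget. Give $a_1$ a single arc to $t$, whose length is $0$ with probability $\frac12$ and $6+2Y_1$ otherwise. Do the same for $b_1$ with $Y_1'$. Then $v_{a_1}=E[\min(\lambda/2,\,3+Y_1)]$ as before, and likewise for $b_1$. The same bound follows.

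Taking $p=q$ wherever the choice is free gives the first network. Taking $p=1$ everywhere gives the second, since each node then has at most one random arc. No node lists more than $2q+2$ lengths. □

This construction spends two nodes on each sawtooth, and (4) shows that an acyclic network must do so. With cycles, one node suffices. We give all nodes nearly the same equation. When the equations of consecutive nodes are subtracted, all but one sawtooth cancels, leaving a feedback term that only rescales the result.

**Lemma 6** *Let $n\ge4$ and $q\ge1$. There is a loopless arc-independent network with $n$ nodes, size at most $n^2(3q+4)$, and $I\ge q^{2n-2}$. There is a loopless node-independent network with $n$ nodes, size at most $2qn^2(n+1)^{n-1}$, and $I\ge q^{n-1}$.*

**Proof** Put $d=n-1\ge3$, and number the nodes $t=0,1,\dots,d$. Each node $i\ge1$ has an arc to every other node. These arcs occupy *positions* $0,\dots,d-1$ in the order of their heads. Thus position $j$ leads to node $j$ if $j<i$, and to node $j+1$ otherwise.

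There are $d$ gadgets, all with the same $p$ and $q$. For $k<d$, gadget $k$ has *upper position* $k$ and *lower position* $k-1$. Gadget $d$ has upper position $d-1$ and lower position $d-2$.

Every arc leaving $i$ independently draws a uniform *label* $k\in\{0,\dots,d+1\}$. Its length is defined as follows, in terms of constants $H$ and $c$ to be chosen later.

- If $k=0$ and the arc is in position 0, its length is $0$.
- If the arc is in the upper position of gadget $k$, its length is $kH+X_k$.
- If the arc is in the lower position of gadget $k$, its length is $kH+Y_k'$ when $i\le k<d$, and $kH+Y_k$ otherwise. If this position is 0, we add $c$.
- In all other cases the arc is *closed*, with length $c+(d+2)H$.

Let $\sigma$ be the smallest label on an open arc leaving $i$, with $\sigma=d+1$ if all are closed. Put $\pi=P[\sigma=0]$ and $\eta=P[\sigma=d+1]$. Let $\omega_k$ be the probability that $\sigma=k$ and both positions of gadget $k$ have label $k$. These probabilities are positive. They do not depend on $i$ or on the lengths, and neither does the distribution of $\sigma$. Set

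$$W_1=1,\qquad W_{k+1}=\omega_kW_k/(8Q^2),\qquad c=H\,E[\sigma]/\pi.$$

*The reduced equations.* For a vector $y$ indexed by positions, let $\psi_i(y)$ be the expectation of the following quantity. It is zero if $\sigma\in\{0,d+1\}$. Otherwise it is the minimum, over the one or two open arcs with label $\sigma$, of the arc's gadget variable ($X_\sigma$, $Y_\sigma$ or $Y_\sigma'$) plus the entry of $y$ at its position.

The function $\psi_i$ is nondecreasing and does not depend on $H$. Its Lipschitz constant in the maximum norm is less than 1. For $1\le i<d$, the definitions of $\psi_i$ and $\psi_{i+1}$ differ only in that the first uses $Y_i'$ and the second uses $Y_i$. These variables have equal means, so the change matters only when $\sigma=i$ and both positions of gadget $i$ have label $i$. By (5),

$$\psi_{i+1}(y)-\psi_i(y)=\omega_iT_i(y_i-y_{i-1}).\tag{6}$$

Let $w=(w_0,\dots,w_d)$ with $w_0=0$, and let $w^{(i)}$ be $w$ with entry $i$ deleted. For real $\mu$, consider

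$$w_i=\psi_i(w^{(i)})+\eta\mu,\qquad i=1,\dots,d.\tag{7}$$

The right side is a monotone contraction. Hence (7) has a unique solution $w(\mu)$, which is continuous and nondecreasing in $\mu$. By (7), $w_1(\mu)-\eta\mu$ is also nondecreasing. So there is a compact interval $J$ on which $w_1$ runs from 0 to 1.

*The oscillation.* Put $z_i=w_i-w_{i-1}$, and let $1\le i<d$. The vectors $w^{(i+1)}$ and $w^{(i)}$ differ only at position $i$, where they hold $w_i$ and $w_{i+1}$, respectively. Monotonicity and the Lipschitz bound give

$$\psi_i(w^{(i)})-\psi_i(w^{(i+1)})=\theta z_{i+1}$$

for some $\theta\in[0,1]$, which may depend on $i$ and $\mu$. Subtract equation $i$ of (7) from equation $i+1$, and use (6) at $y=w^{(i+1)}$. We obtain

$$(1+\theta)\,z_{i+1}=\omega_iT_i(z_i).$$

Since $z_1=w_1$ sweeps $[0,1]$ once, Lemma 4(a) shows that $z_d$ sweeps $[0,W_d]$ $(2Q)^{d-1}$ times on $J$.

*Return to the network.* Let $D$ be one more than the largest value of $|\mu|$ and the $|w_i(\mu)|$ on $J$. Choose $H>2D$, and note that $c\ge H$. For $\mu\in J$ put

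$$\lambda=c+(d+1)H+\mu,\qquad v_0=0,\qquad v_i=c+w_i(\mu)\quad(i\ge1).$$

An open arc with label 0 offers 0. An open arc with label $k\ge1$ makes an offer within $D$ of $c+kH$. The term $\lambda$ is within $D$ of $c+(d+1)H$, and closed arcs offer at least $c+(d+2)H$. So the smallest term comes from an open arc with label $\sigma$, or is $\lambda$ when $\sigma=d+1$. In the uniform system,

$$\Phi_i(v,\lambda)=(1-\pi)c+H\,E[\sigma]+\psi_i(w^{(i)})+\eta\mu=c+w_i=v_i.$$

By uniqueness, $v=v(\lambda)$.

At node 1, the positions of gadget $d$ lead to nodes $d$ and $d-1$. When $\sigma=d$ and both have label $d$, their offers differ by $z_d+X_d-Y_d$ and lie below all other terms. Lemma 4(b) gives $I\ge Q(2Q)^{d-1}\ge Q^d$.

For the arc-independent network take $p=q$, with independent gadget variables on all arcs. Each position serves at most three gadgets, so an arc has at most $3q+4$ lengths.

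For the node-independent network take $p=1$, so that every $X_k$ is zero. Let all gadgets at a node share one $\beta$ and one $\varepsilon$, independent of the labels. Only one gadget enters the minimum defining $\psi_i$, so this leaves $\psi_i$ unchanged. A node now has at most $2q(d+2)^d$ vectors. □

**Theorem 2** *For fixed $n\ge5$, all eight bounds of Table 1 are attained. The bounds on $I$ are attained with strictly positive arclengths.*

**Proof** Lemmas 5 and 6, with $q=\Theta(r)$, give the bounds on $I$. Applying them with $n-1$ nodes and then using Lemma 3 gives the bounds on $I^*$.

The breakpoints in Lemma 4(b) are certified by finitely many strict inequalities at finitely many values of $\lambda$. For fixed $\lambda$, uniqueness and compactness show that $v(\lambda)$ depends continuously on the lengths. Adding a sufficiently small positive constant to every length therefore preserves the lower bounds on $I$. □

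## 5 Networks with a growing number of nodes

The constants in Table 1 depend on $n$. The next bound is uniform.

**Theorem 3** *Let $n\ge5$ and $r\ge8n$. In either model, with or without cycles, the largest values of $I$ and $I^*$ over networks with $n$ nodes and size at most $r$ are both $(r/n)^{\Theta(n)}$, with absolute constants in the exponent.*

**Proof** For the lower bound, take the second network of Lemma 5 on $n-1$ nodes with $q=\lfloor r/(4n)\rfloor-1$, and apply Lemma 3. The resulting size is at most $r$, and $2q\ge\max(2,\,r/(2n)-4)\ge(r/n)^{1/4}$.

For the upper bound it suffices to count patterns in the uniform system. Number the nodes other than $t$ so that $r_1\ge r_2\ge\cdots$. Then $r_j\le r/j$. Let group $k$ consist of the nodes $j$ with $2^k\le j<2^{k+1}$. It has at most $r^2/2^k$ comparisons.

Fix the signs of the comparisons in all groups after $k$. Let $C$ be the convex hull of the points $(\lambda,v(\lambda))$ having these signs. The equations of the nodes $j\ge2^{k+1}$ are affine on $C$, and so hold throughout $C$. By Lemma 1, a point of $C$ is determined by $\lambda$ and the $v_j$ with $j<2^{k+1}$. Hence $\dim C\le2^{k+1}$.

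By (3), group $k$ shows at most $(er^2/4^k)^{2^{k+1}}$ sign vectors on $C$. Multiplying over the groups, from last to first, gives

$$\log I\le\sum_{k:\,2^k<n}2^{k+1}\log\frac{er^2}{4^k}=O\!\left(n\log\frac rn\right).\qquad\square$$

In particular $I\le2^{O(r)}$. The next example attains this order in the exponent with bounded data. Thus no ascent rule is even pseudopolynomial.

**Theorem 4** *For every $k\ge1$ there is an acyclic arc-independent network with $5k+5$ nodes and $I^*\ge2^k$. At most two arcs leave each node. Each arc has a fixed length in $\{0,1,2\}$, or has length $0$ or $2$ with equal probability.*

**Proof** Let $\operatorname{mean}(i,j)$ denote a new node with an arc of length 0 to $i$, and an arc to $j$ of length 0 or 2 with equal probability. If its states are settled and $0\le v_i-v_j\le2$, its value is $(v_i+v_j)/2$. Let $\operatorname{low}(i,j)$ denote a new node with arcs of length 0 to $i$ and $j$. When settled, its value is $\min(v_i,v_j)$.

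Start with an arc $(x,t)$ of length 2, and a node $c_0$ with arcs of length 0 to $x$ and length 1 to $t$. Add $a_0=\operatorname{mean}(x,t)$ and $b_0=\operatorname{mean}(c_0,t)$. For $j=0,\dots,k-1$ add

$$d_j=\operatorname{mean}(c_j,b_j),\qquad e_j=\operatorname{mean}(c_j,a_j),$$

$$a_{j+1}=\operatorname{low}(a_j,d_j),\qquad b_{j+1}=\operatorname{mean}(a_j,b_j),\qquad c_{j+1}=\operatorname{mean}(e_j,b_{j+1}).$$

Every node except $x$ and $t$ has an arc of fixed length zero. Its states are therefore settled throughout any ascent.

Let $\phi(\theta)=\min(2\theta,2-2\theta)$, and write $\phi^j$ for its $j$th iterate. We claim that whenever $1\le v_x\le2$,

$$v_{c_j}-v_{b_j}=2^{-2j-1},\qquad v_{a_j}-v_{b_j}=2^{-2j-1}\phi^j(v_x-1).$$

For $j=0$ the values at $a_0,b_0,c_0$ are $v_x/2,\frac12,1$, as required. For the induction step, subtract $v_{b_j}$ from all values and divide by $2^{-2j-1}$. The values at $b_j,a_j,c_j$ become $0,\theta,1$ with $\theta\in[0,1]$. Those at $d_j,e_j,a_{j+1},b_{j+1},c_{j+1}$ are then

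$$\frac12,\qquad\frac{1+\theta}2,\qquad\min\left(\theta,\frac12\right),\qquad\frac\theta2,\qquad\frac\theta2+\frac14.$$

Each mean is used within its valid range, and the claim follows.

During any ascent, $v_x$ passes through all of $[1,2]$. The graph of $\phi^k$ has $2^k$ maximal affine pieces, and each needs its own segment. □

## 6 Sensitivity to a single arclength

By Lemma 3, an ascent may have to solve SPR for every length of one arc. In a deterministic network this is easy, since each distance has at most one breakpoint as a function of that length. With recourse, even a yes-or-no question about this dependence is hard.

The input to the problem SPRSA is an acyclic arc-independent network with rational data, together with two nodes $a$ and $b$. At most two arcs leave each node, and each arc has at most two lengths. One deterministic arc has a variable length $\tau$. The question is whether $v_a^*>v_b^*$ for some $\tau\in[0,1]$. For a source joined to $a$ and $b$ by arcs of length zero, this asks whether the move to $a$ ever fails to be optimal.

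The proof writes piecewise linear functions as differences of concave ones, as is done for neural networks in [15]. Disser and Skutella [5] earlier encoded NP-hard questions in the runs of network flow algorithms.

**Theorem 5** *SPRSA is NP-complete.*

**Proof** For membership in NP, guess the order of the at most four offers at each node. Bellman's equations become linear in $(\tau,v)$. Linear programming then tests whether they are consistent with these orders, with $0\le\tau\le1$, and with $v_a>v_b$.

For hardness, say that $(a,b,D)$ *represents* a function $f$ on $[0,1]$ if $D$ is a positive integer and $v_a^*-v_b^*=f(\tau)/D$. Let $(x,t)$ be the variable arc and the only arc leaving $x$. Then $(x,t,1)$ represents $\tau$. From representations $(a,b,D)$ of $f$ and $(a',b',D')$ of $f'$ we obtain others.

- For $-f$, exchange $a$ and $b$. For $2f$, double $D$.
- For $f+1$, replace $a$ by a new node with an arc of length $1/D$ to $a$.
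- For $\min(f,0)$, replace $a$ by $\operatorname{low}(a,b)$.
- For $f+f'$, let $M\ge1$ bound all values so far, and put $\gamma=D/(D+D')$. Create a node with an arc of length $M$ to $a$. Give it an arc to $a'$ of length $2M$ with probability $\gamma$, and length $0$ otherwise. Its value is $\gamma(M+v_a^*)+(1-\gamma)v_{a'}^*$. Do the same with $b$ and $b'$. The two new nodes represent $f+f'$ with denominator $D+D'$.

Any parallel arcs are removed by subdivision. Each operation adds a bounded number of nodes, and at most doubles the largest $D$ and the bound $M$. Since $\min(f,f')=f'+\min(f-f',0)$, we can also form minima and maxima, with a network of polynomial encoding length.

Given a 3SAT formula in $x_1,\dots,x_l$, represent $f_1=2\tau-1$ and $f_{i+1}=1+2\min(f_i,-f_i)$. The map $y\mapsto1-2|y|$ sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. So every sequence of $l$ nonzero signs occurs as the signs of $f_1(\tau),\dots,f_l(\tau)$.

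Associate $f_i$ with $x_i$ and $-f_i$ with $\bar x_i$. Represent the minimum, over the clauses, of the maximum of the three functions of each clause. This function is positive somewhere on $[0,1]$ exactly when the formula is satisfiable. □

All of our examples rely on asymmetric arclengths. We leave open whether the corrected algorithm takes polynomially many iterations when the network comes from an undirected graph, with the same length distribution in both directions of each edge.
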